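# Targeted Influence Maximization Beyond 1 − 1/e: A Gain Proportional to the Budget per Target User

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization chooses $k$ seed users so as to maximize the expected number of users who hear of an event before its deadline and are close enough to attend. Under the independent cascade model with logins, Song, Hsu and Lee gave a $(1-1/e-\varepsilon)$ guarantee. We improve this ratio by an amount that depends on the number $t\ge k$ of users who might attend, and not on the size of the network. For every directed network with $n$ nodes and $m$ edges, our algorithm attains the ratio
$$1-1/e+c\,(k/t+1/k)-\varepsilon$$
with probability at least $1-1/n$, in expected time $\tilde O((n+m)\varepsilon^{-3})$. Here $c>0$ is a small absolute constant. Hence $1-1/e$ is exceeded by a constant, in nearly linear time, whenever the budget is a constant fraction of the target population. The order $k/t$ is best possible: for each fixed integer $t/k\ge6$, the ratio $1-1/e+2k/t$ cannot be attained in polynomial time unless NP = RP.

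## 1. INTRODUCTION

Influence maximization (IM) seeks $k$ users of a social network from whom a message spreads furthest in expectation. Kempe et al. [11] obtained a $(1-1/e-\varepsilon)$-approximation by greedy selection, and the hardness of maximum coverage [6] rules out a better constant in general. Later work has concentrated on reaching this ratio quickly [3, 16, 18, 19].

A message about an event is useful only if it arrives in time [4] and reaches someone nearby [13]. Song, Hsu and Lee [17] combined these requirements into *targeted* influence maximization. Their main theorem gives the ratio $1-1/e-\varepsilon$ with probability $1-1/n$, and their time bound is $O(k^2(n+m)\log n/\varepsilon^2)$. This guarantee makes no use of the fact that the target population may be far smaller than the network.

Greedy selection cannot profit from this fact, as a simple example shows. Suppose the region holds $t=2k$ users, everybody is always online, and the deadline is one step. Outside the region there are $k$ *hosts*, each of whom surely influences a private pair of targets. There are also $k$ *broadcasters*, each of whom influences every target independently with a probability slightly above $1/k$. The hosts reach the whole region. However, a broadcaster has the largest marginal gain in every round, so greedy selection takes only broadcasters. For large $k$ it reaches about a $1-1/e$ fraction of the region, although the budget is half of the target population.

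In this paper, we determine the order of the gain that a small target population allows. We work in the model of [17], where any user can be a seed and a seed counts as influenced.

* **A better ratio (Theorem 2).** If at most $t$ users have a positive probability of attending and $k\le t$, our algorithm Pair-IM attains $1-1/e+c(k/t+1/k)-\varepsilon$ in expected time $\tilde O((n+m)\varepsilon^{-3})$. Edge probabilities, login probabilities and the deadline are arbitrary. The same holds for any location function under which the users outside some set of size $t$ have total weight at most half the optimum.
* **A matching limit (Theorem 3).** For each fixed integer $t/k\ge6$, no polynomial-time algorithm attains $1-1/e+2k/t$ unless NP = RP.

The new term is $k/t$, since a gain of order $1/k$ is classical. Our proof gives $c$ of order $10^{-15}$. The result therefore settles the order of the gain, and we make no claim about practical performance.

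The gain comes from a dichotomy. If the optimal seeds reach a typical target through many different seeds, then positive correlation forces them to reach it twice fairly often. A concave relaxation is then worth more than $1-1/e$ of the optimum. Otherwise a typical target depends on one optimal seed, as with the hosts. We detect this case by intersecting *two* independent reverse searches from the same target. We then draw half of the seeds at random and optimize again, exploiting the fluctuations that such seeds create.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents and analyzes the algorithm. Section 5 proves the hardness result, and Section 6 concludes.

## 2. RELATED WORK

Borgs et al. [3] reduced IM to maximum coverage over reverse reachable sets. Their corrected bound and that of Tang et al. [18] are $O(k(n+m)\varepsilon^{-2}\log n)$. Seddighin [16] and Zhang [19] recently removed the factor $k$, the latter with expected time $O((n+m)\varepsilon^{-3}\log n)$. All of these prove the ratio $1-1/e-\varepsilon$. Our time bound matches Zhang's up to logarithmic factors. We borrow from [19] the idea of reserving degree-weighted random seeds so that long searches can be cut off, and the use of accumulated search cost to set a sample size. Stopping searches at preselected seeds goes back to Guo et al. [8].

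Deadlines and the login model were introduced by Chen et al. [4], and regional objectives were studied by Li et al. [13]. The closest work is [17], whose problem we adopt. That work averages over logins inside weighted trees. We sample the logins together with the edges, which keeps their dependence across paths exact.

Ratios above $1-1/e$ are known under other conditions. Greedy selection gives $1-(1-1/k)^k$ [15]. Ageev and Sviridenko [1] gain for coverage instances in which every element lies in few sets, which here means small reverse reachable sets. Khanna and Lucier [12] gain a constant on undirected networks. Filmus et al. [7] obtain $1-(1-k/n)^{n/k}$ for monotone submodular functions when $k/n$ is constant, a gain of order $k/n$. None of these yields a constant gain on a directed network with large $k$, large reverse reachable sets and $n\gg k$. We know of no earlier gain for this model in terms of $k/t$.

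The concave objective that we use comes from the Poisson rounding of Dughmi et al. [5]. Karimi et al. [10] optimized coverage relaxations from samples, and our solver is the standard multiplicative weights method [2].

## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes and $m$ edges. In the independent cascade model with logins (IC-L), the seeds are influenced at time $0$. At each time $1,2,\dots$, node $v$ is online with probability $login(v)$. After $u$ becomes influenced, it gets one attempt on each out-neighbor $v$. The attempt takes place at the next login of $v$ and succeeds with probability $p(u,v)$. All these random choices are independent.

For an event at location $\gamma$, a user $v$ at location $l_v$ has weight $w_v=f(\gamma,l_v)\in[0,1]$. We assume $W=\sum_vw_v>0$.

**DEFINITION 1 (TARGETED INFLUENCE MAXIMIZATION [17]).** *For an integer deadline $\alpha\ge1$, let $I(S,\alpha)$ be the set of users influenced by time $\alpha$ from the seeds $S$. Given $1\le k\le n$, the task is to maximize*
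$$\Phi(S)=\mathbb E\sum_{v\in I(S,\alpha)}w_v\qquad\text{subject to }|S|\le k .$$
*The optimum is denoted by $M$.*

**DEFINITION 2 (TARGET SIZE).** *An integer $t\ge k$ is a target size if there is a set $T$ of at most $t$ users with $\sum_{v\notin T}w_v\le M/2$.*

In particular, any $t\ge k$ that bounds the number of users of positive weight is a target size. The algorithm does not need to know $t$.

Time is measured on a real RAM with unit-cost arithmetic, floor, exponentials, logarithms and uniform random numbers. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. We write $x(A)=\sum_{u\in A}x_u$ and $\Delta_j=\{x\in\mathbb R_{\ge0}^V:x(V)=j\}$.

We use two standard tools.

* *Harris's inequality* [9]. Two increasing events determined by finitely many independent bits satisfy $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$.
* *Chernoff bounds* [14]. Let $Y$ be a sum of independent $[0,1]$ variables. If $a\ge6\,\mathbb EY$, then $\Pr[Y\ge a]\le2^{-a}$. If $a\ge\mathbb EY$ and $0<\eta\le1$, then $\Pr[|Y-\mathbb EY|\ge\eta a]\le2e^{-\eta^2a/3}$.

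## 4. PROPOSED METHOD

Pair-IM (Algorithm 1) guesses a cap on the length of a reverse search and the scale of the optimum. For each guess it runs a randomized selection procedure several times, and it returns the best candidate found. Throughout,
$$\eta=\varepsilon/200,\qquad\lambda=\lceil\ln(1/\eta)\rceil,\qquad\bar m=n+m,\qquad\mathcal B=\{0\}\cup\{2^i:i\in\mathbb Z_{\ge0},\ 2^i\le k/2\}.$$

> **Algorithm 1: Pair-IM**
>
> 1. For each $b\in\mathcal B$ and each $\hat M\in\{2^{-i}W:0\le i\le\log_2n\}$, do $\lceil\eta^{-1}\ln3n\rceil$ independent trials of steps 2–3.
> 2. Run PairSelect$(\hat M)$ on $b$-capped sets. Abandon the trial if the total charge of its searches exceeds $\mathcal T=a\,\bar m\lambda\eta^{-2}\ln^2(2n)$, where $a$ is a large absolute constant.
> 3. Apply Swap$_b$ to both returned sets and record the results as candidates.
> 4. Estimate $\Phi$ for every candidate as in Section 4.4. Return the best one, or $\emptyset$ if there is none.

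The next two subsections describe the searches and the selection procedure. We then prove the approximation bound and the running time.

### 4.1 Generation of Reverse Reachable Sets

Declare each edge *live* with its probability, and fix in advance all logins up to time $\alpha$. A path $v_0,\dots,v_j$ with $j\ge0$ is *timely* if its edges are live and there are times $0<s_1<\dots<s_j\le\alpha$ with $v_i$ online at $s_i$.

**DEFINITION 3 (REVERSE REACHABLE SET).** *$R_v$ is the set of first nodes of timely paths that end at $v$. The volume of a set $R$ is $\operatorname{vol}(R)=\sum_{u\in R}(1+\deg^-(u))$.*

**LEMMA 1.** *We have $\Phi(S)=\sum_vw_v\Pr[S\cap R_v\ne\emptyset]$. For any $\Theta\ge1$, in time $O(\min\{\operatorname{vol}(R_v),\Theta\}\log n)$ we can sample $R_v$ or else report that its volume exceeds $\Theta$.*

PROOF. Each edge is attempted at most once, so its outcome may be fixed in advance. Along a timely path that starts at a seed, induction shows that $v_i$ is influenced by time $s_i$. Conversely, tracing back who influenced whom gives a timely path. This proves the identity.

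The search gives each discovered node $u$ a limit $\ell(u)$, starting with $\ell(v)=\alpha$. It samples the last login $s(u)\le\ell(u)$ of $u$ with one geometric variable, and it queues $u$ if such a login exists. It repeatedly removes the queued node $u$ with the largest $s(u)$ and flips the coins of its in-edges. Each new tail of a live edge is discovered with limit $s(u)-1$.

Every discovered node starts a timely path to $v$. For the converse, note that the removed values $s(u)$ never increase. Take a timely path ending at $v$, put $s_0=0$, and suppose that $v_i$, with $i\ge1$, is discovered with $\ell(v_i)\ge s_i$. Then $s(v_i)\ge s_i$, and $v_{i-1}$ is discovered no later than the removal of $v_i$. Hence $\ell(v_{i-1})\ge s_i-1\ge s_{i-1}$. By downward induction, $v_0$ is discovered.

We stop as soon as the discovered volume exceeds $\Theta$. A binary heap gives the time bound. □

For $b\in\mathcal B$, the *$b$-capped set* $\tilde R_v$ equals $R_v$ if $\operatorname{vol}(R_v)\le\lambda\bar m/b$, and equals $V$ otherwise. For $b=0$ there is no cap. The value $V$ is stored as a symbol, and the *charge* of the search is $\min\{\operatorname{vol}(R_v),\lambda\bar m/b\}$. Let $\tilde\Phi$ and $\tilde M$ be the objective and the optimum defined by the capped sets.

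The procedure Swap$_b(S)$ pads $S$ to size $k$ and deletes $b$ uniformly chosen members. It then adds $b$ independent draws, each equal to $u$ with probability $\operatorname{vol}(\{u\})/\bar m$.

**LEMMA 2.** *If $|S|\le k$, then $\mathbb E\,\Phi(\mathrm{Swap}_b(S))\ge(1-b/k-\eta)\tilde\Phi(S)$. Consequently $M\le\tilde M\le4M$.*

PROOF. A set within the cap that meets $S$ is still met with probability at least $1-b/k$. A set above the cap is missed by all $b$ draws with probability at most $e^{-\lambda}\le\eta$. This gives the first claim. The second follows from $\tilde R_v\supseteq R_v$, $b\le k/2$ and $\eta\le1/4$. □

### 4.2 Seed Selection

In this subsection and the next, we fix $b$ and drop the tildes, so $R_v$, $\Phi$ and $M$ refer to the capped sets. We use only two of their properties:

* $v\in R_v$;
* $R_v$ is an increasing function of finitely many independent bits.

Capping preserves the second property because the volume is increasing. We also assume that the guess is correct, meaning $M\le\hat M\le2M$.

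For a function $g$ of a set, write $\langle g\rangle=\sum_vw_v\,\mathbb E\,g(R_v)$. A condition inside the brackets stands for its indicator. Define the concave function
$$F(x)=\langle1-e^{-x(R)}\rangle,\qquad F^*=\max_{\Delta_k}F,\qquad d(x)=F^*-F(x).$$
To *round* $x\in\Delta_j$ is to take $j$ independent draws from $x/j$. The result misses a set $R$ with probability $(1-x(R)/j)^j\le e^{-x(R)}$. In particular, $F^*\le M$.

Algorithm 2 maximizes any function of the form $F_Q(x)=2W\,\mathbb E[1-e^{-x(Q)}]$, where $Q$ is a random set that we can sample.

> **Algorithm 2: Fit$(Q,j)$**
>
> 1. Set $\theta=\lceil Wk\ln n/(\eta^2\hat M)\rceil$ and choose $s^*$ uniformly in $\{1,\dots,\theta\}$. Set $y_u=1$ for all $u$.
> 2. At step $s=1,2,\dots$, let $x_s=j\,y/y(V)$. If $s=s^*$, return $x_s$.
> 3. Otherwise draw a fresh set $Q_s$, multiply $y_u$ by $\exp(\eta e^{-x_s(Q_s)})$ for each $u\in Q_s$, and continue.

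We maintain $y(V)$, so a step costs $O(1+|Q_s|)$. If $Q_s=V$, the update leaves $x_s$ unchanged and is skipped. For $j=0$ we return $0$.

**LEMMA 3.** *If $j\le k$ and $\max_{\Delta_j}F_Q\le2M$, then the output of Fit has expected value at least $\max_{\Delta_j}F_Q-6\eta M$.*

PROOF. Imagine that all $\theta$ updates are made. Put $g_s=e^{-x_s(Q_s)}\mathbf 1_{Q_s}$, and let $x^*$ be a maximizer. Since $e^{\eta g}\le1+\eta(1+\eta)g$ for $g\in[0,1]$, the final weights satisfy
$$\frac\eta j\sum_sg_s\cdot x^*\le\ln y(V)\le\ln n+\frac{\eta(1+\eta)}j\sum_sg_s\cdot x_s .$$
Given the past, $2Wg_s$ has mean $\nabla F_Q(x_s)$. Also $\nabla F_Q(x)\cdot x\le F_Q(x)\le2M$. By concavity, the expected error is at most $2\eta M+2Wk\ln n/(\eta\theta)\le6\eta M$. □

We now introduce the pair objective. Call $R$ *normal for $x$* if $1/2\le x(R)\le2$, and let $\mathcal N(x)$ be the family of such sets. Let $R'_v$ be an independent copy of $R_v$, and define
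$$\omega_v=w_v\min\{1,kw_v/\hat M\},\qquad\langle\!\langle g\rangle\!\rangle=\sum_v\omega_v\,\mathbb E\,g(R_v,R'_v).$$
Since $\omega_v\le w_v$, a nonnegative function $g$ of only one of the two sets satisfies
$$\langle\!\langle g\rangle\!\rangle\le\langle g\rangle.\tag1$$
For a given $x^0\in\Delta_k$, let
$$P(x)=\big\langle\!\big\langle\,\mathbf 1[R,R'\in\mathcal N(x^0)]\,\big(1-e^{-x(R\cap R')}\big)\big\rangle\!\big\rangle,\qquad\beta=10^{-10}.$$

> **Algorithm 3: PairSelect$(\hat M)$**
>
> 1. Use Fit to find $x^0\in\Delta_k$ for the objective $F$. Round $x^0$ to obtain $S_A$.
> 2. Use Fit to find $x^1\in\Delta_k$ for the objective $F+\beta P$.
> 3. Draw independent counts $N_u\sim\mathrm{Poisson}(x^1_u/2)$. Let $N=\sum_uN_u$ and $S_1=\{u:N_u>0\}$. If $N>k$, return $S_A$ and $S_B=\emptyset$.
> 4. Use Fit to find $y\in\Delta_{k-N}$ for the objective $\langle\mathbf 1[R\cap S_1=\emptyset](1-e^{-y(R)})\rangle$.
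> 5. Let $S_B$ be the union of $S_1$ and a rounding of $y$. Return $S_A$ and $S_B$.

All three objectives have the form $F_Q$. To sample $Q$, draw $v$ with probability $w_v/W$, generate $R_v$ and $R'_v$, and toss a fair coin.

* On heads, output $R_v$, except that step 4 outputs $\emptyset$ if $R_v$ meets $S_1$.
* On tails, steps 1 and 4 output $\emptyset$. Step 2 outputs $R_v\cap R'_v$ with probability $\beta\omega_v/w_v$ if both sets are normal for $x^0$, and $\emptyset$ otherwise.

By (1) we have $P\le F$, so Lemma 3 applies to all three calls.

### 4.3 Approximation Bound

Fix an optimal set $O$ of size exactly $k$. Write $X=|R\cap O|$ and
$$\Gamma=F^*-(1-1/e)M .$$
We first show that if $\Gamma$ is small, then every good fractional solution is normal on almost exactly the sets that $O$ meets.

**LEMMA 4.** *We have $0\le d(\mathbf 1_O)\le\Gamma$ and $\langle X\ge2\rangle\le5\Gamma$. For every $x\in\Delta_k$, both of the following are at most $45(\Gamma+d(x))$:*
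$$\big\langle\,\mathbf 1[R\in\mathcal N(x)]\ne\mathbf 1[X\ge1]\,\big\rangle,\qquad\big\langle\,\mathbf 1[R\notin\mathcal N(x)]\min\{1,x(R)\}^2\big\rangle .$$

PROOF. The first two claims follow from
$$F^*\ge F(\mathbf 1_O)\ge(1-1/e)M+(e^{-1}-e^{-2})\langle X\ge2\rangle .$$
Put $z=x(R)$. A direct calculation gives
$$\big\langle(e^{-z/2}-e^{-X/2})^2\big\rangle=2F\Big(\frac{x+\mathbf 1_O}2\Big)-F(x)-F(\mathbf 1_O)\le\Gamma+d(x).$$
The square on the left is at least $1/40$ if $X=1$ and $R$ is not normal. If $X=0$, it is at least $\min\{1,z\}^2/7$, and hence at least $1/40$ when $R$ is normal. So the sets with $X\le1$ contribute at most $40(\Gamma+d(x))$ to either quantity. The remaining sets contribute at most $5\Gamma$. □

**LEMMA 5.** *Rounding $x\in\Delta_k$ gives expected value at least*
$$(1-1/e)M+(\Gamma+M/k)/120-2d(x).$$

PROOF. For $0\le z\le k$ we have $(1-z/k)^k\le e^{-z-z^2/(2k)}$. On a normal set, the hitting probability therefore exceeds $1-e^{-z}$ by at least $1/(120k)$. By Lemma 4, the normal sets have mass at least $M-45(\Gamma+d(x))$. Adding this gain to $F(x)=(1-1/e)M+\Gamma-d(x)$ proves the claim. □

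The target size enters through the quantity
$$\Psi=\sum_v\omega_v\phi_v^2,\qquad\text{where }\phi_v=\Pr[R_v\cap O\ne\emptyset].$$
This is the mass of pairs in which both sets meet $O$. The next lemma shows that it is large. It also shows that, for small $\Gamma$, the two sets usually meet $O$ in the same seed.

**LEMMA 6.** *For every target size $t$,*
$$\Psi\ge\frac{kM}{16t}\qquad\text{and}\qquad\langle\!\langle R\cap R'\cap O\ne\emptyset\rangle\!\rangle\ge\Psi-20\Gamma .$$

PROOF. Let $T$ be as in Definition 2. Split it into $T_1=\{v\in T:w_v\le\hat M/k\}$ and $T_2=T\setminus T_1$. Put $M_i=\sum_{v\in T_i}w_v\phi_v$, so that $M_1+M_2\ge M/2$.

The set $T_2$ has fewer than $k$ members, since otherwise seeding $k$ of them would give more than $M$. Its total weight is thus at most $M$. Applying Cauchy–Schwarz to each part and using $t\ge k$, we obtain
$$\Psi\ge\frac k{2M}\cdot\frac{M_1^2}t+\frac{M_2^2}M\ge\frac k{2tM}\cdot\frac{(M_1+M_2)^2}2\ge\frac{kM}{16t}.$$

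For the second claim, assign each member of $O$ independently and uniformly to $O_1$ or $O_2$. Suppose $R_v$ and $R'_v$ both meet $O$ but share none of its members. Then, with probability at least $1/4$ over the assignment, $R_v$ meets $O_1$ and $R'_v$ meets $O_2$. Independence of the two copies and Harris's inequality give
$$\begin{aligned}\phi_v^2-\Pr[R_v\cap R'_v\cap O\ne\emptyset]&\le4\,\mathbb E_{O_1,O_2}\big[\Pr[R_v\text{ meets }O_1]\Pr[R_v\text{ meets }O_2]\big]\\&\le4\Pr[|R_v\cap O|\ge2].\end{aligned}$$
Multiply by $\omega_v$, sum over $v$, and apply (1) and Lemma 4. □

Next we measure how strongly the nodes of a fractional solution $x\in\Delta_k$ overlap. Define
$$H_{uu'}=\langle R\in\mathcal N(x)\text{ and }u,u'\in R\rangle,\qquad L=\{u:H_{uu}>110M/k\}.$$
Let $K_{uu'}=kH_{uu'}/(110M)$ if $u,u'\notin L$, and $K_{uu'}=0$ otherwise. Finally, let
$$J(x)=\sum_{u,u'}x_ux_{u'}K_{uu'}H_{uu'} .$$
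The matrix $K$ is symmetric. Since $H_{uu'}\le H_{uu}$ and normal sets have $x(R)\le2$, it satisfies
$$0\le K_{uu'}\le1,\qquad(Kx)_u\le2,\qquad H_{uu}K_{uu'}\le H_{uu'} .\tag2$$
These objects appear only in the analysis.

Let $\xi$ be the sum of the optimization errors of $x^0$ and $x^1$ for their respective objectives. By Lemma 3, $\mathbb E\xi\le12\eta M$.

**LEMMA 7.** *If $\Gamma+\xi\le\beta\Psi/4$, then $d(x^1)\le2\beta\Psi$ and $J(x^1)\ge\Psi/14080$.*

PROOF. Write $x=x^1$ and $\mathcal N_0=\mathcal N(x^0)$. By Lemma 4, the conditions $R\in\mathcal N_0$ and $X\ge1$ disagree on mass at most $12\beta\Psi$. Using (1) and Lemma 6, we get
$$\langle\!\langle R,R'\in\mathcal N_0\rangle\!\rangle\le2\Psi,\qquad P(\mathbf 1_O)\ge(1-1/e)(\Psi-29\beta\Psi)\ge\Psi/2 .\tag3$$
Comparing $x$ with $\mathbf 1_O$ gives
$$F(x)+\beta P(x)\ge F^*-\Gamma+\beta\Psi/2-\xi\ge F^*+\beta\Psi/4 .$$
Hence $P(x)\ge\Psi/4$ and $d(x)\le\beta P(x)\le2\beta\Psi$. A second use of Lemma 4 shows that $\mathcal N_0\setminus\mathcal N(x)$ has mass at most $150\beta\Psi$.

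We next show that $L$ contributes little. Let
$$Y=\sum_{u\in L}x_uH_{uu}=\big\langle\mathbf 1[R\in\mathcal N(x)]\,x(R\cap L)\big\rangle .$$
Consider the point $x'=(1-x(L)/k)\,x+x|_L$ of $\Delta_k$. By concavity and $F(0)=0$, scaling $x$ down loses at most $x(L)M/k\le Y/110$. Adding $x|_L$ gains at least $e^{-4}Y$, because $x'(R)\le4$ on normal sets. Therefore
$$d(x)\ge(e^{-4}-1/110)Y\ge Y/110,$$
and so $Y\le220\beta\Psi$.

Put $\zeta=x((R\cap R')\setminus L)$. From the pairs counted by $P(x)$, discard those in which either set is not normal for $x$, and then discard the contribution of $L$. By (1) and $1-e^{-z}\le\min\{1,z\}$,
$$\big\langle\!\big\langle\mathbf 1[R,R'\in\mathcal N_0\cap\mathcal N(x)]\,\zeta\big\rangle\!\big\rangle\ge\Psi/4-300\beta\Psi-220\beta\Psi\ge\Psi/8 .$$
Cauchy–Schwarz and (3) now give
$$\big\langle\!\big\langle\mathbf 1[R,R'\in\mathcal N(x)]\,\zeta^2\big\rangle\!\big\rangle\ge\Psi/128 .$$

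Finally, keep only the diagonal terms of the sum over targets in $H_{uu'}^2$:
$$H_{uu'}^2\ge\sum_vw_v^2\Pr[R_v,R'_v\in\mathcal N(x)\text{ and }u,u'\in R_v\cap R'_v].$$
Multiply by $kx_ux_{u'}/(110M)$ and sum over $u,u'\notin L$. Since $kw_v^2/M\ge\omega_v$, we obtain $J(x)\ge\Psi/(110\cdot128)$. □

The last lemma converts overlap into value. For counts $N_u\sim\mathrm{Poisson}(x_u/2)$ as in Algorithm 3, let $I_R=\mathbf 1[R\cap S_1=\emptyset]$ and
$$U=\max_{y\in\Delta_{k-N}}\langle1-I_Re^{-y(R)}\rangle ,$$
with $U=0$ if $N>k$.

**LEMMA 8.** *For every $x\in\Delta_k$,*
$$\mathbb EU\ge F(x)+\frac{J(x)}{2000}-\frac{\Gamma+d(x)}2-\frac{300M}k .$$

PROOF. We exhibit a second-round solution that moves mass away from nodes that overlap with $S_1$. Expectations written $\mathbb E$ in this proof are over the counts.

*The perturbation.* With the convention $0^0=1$, set
$$\sigma_u=e^{(Kx)_u/2}\prod_{u'}(1-K_{uu'})^{N_{u'}}-1 .$$
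By (2), $-1\le\sigma_u\le2$. We use the Poisson identity $\mathbb E\,r^{N_u}=e^{-x_u(1-r)/2}$ and the bounds $r\le e^r-1\le2r$ on $[0,1]$. They give $\mathbb E\sigma_u=0$ and
$$\mathbb E\,\sigma_u\sigma_{u''}=\exp\Big(\tfrac12\sum_{u'}x_{u'}K_{uu'}K_{u''u'}\Big)-1\le\sum_{u'}x_{u'}K_{uu'}K_{u''u'} .\tag4$$
Conditioning on $I_R=1$ sets the counts in $R$ to zero and leaves the others unchanged. Hence, with $s_u(R)=\sum_{u'\in R}x_{u'}K_{uu'}$,
$$\mathbb E[\sigma_u\mid I_R=1]=e^{s_u(R)/2}-1\in[\,s_u(R)/2,\ s_u(R)\,].\tag5$$

Let $\rho=1/30$, and define
$$\tau=1-\frac{2N}k-\frac\rho k\sum_ux_u\sigma_u,\qquad y_u=\frac{x_u}2(1+\rho\sigma_u+\tau).$$
Then $y(V)=k-N$ exactly. By (2) and (4), the variance of $\sum_ux_u\sigma_u$ is at most $\sum_{u'}x_{u'}(Kx)_{u'}^2\le4k$. The variance of $2N/k$ is $2/k$. Therefore
$$\mathbb E\tau^2\le5/k .\tag6$$
Write $z=x(R)$. By (2) and (5),
$$\mathbb E[\tau\mid I_R=1]\ge\frac zk-\frac\rho k\sum_{u'\in R}x_{u'}(Kx)_{u'}\ge\frac zk(1-2\rho)\ge0 .\tag7$$

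*A lower bound on $U$.* Write $y(R)=z/2+D$, where
$$D=\rho D_1+\tau z/2,\qquad D_1=\tfrac12\sum_{u\in R}x_u\sigma_u .$$
Define
$$Z=\big\langle1-I_Re^{-z/2}+I_Re^{-z/2}D-\tfrac12e^{-z/4}D^2\big\rangle .$$
If $|\tau|\le1/4$, then $y\ge x/4$. In that case $y$ is feasible, and Taylor's theorem gives $U\ge Z$.

Suppose instead that $|\tau|>1/4$. We have $\Phi(S_1)\le M(1+N/k)$ by subadditivity, and $N/k\le(1+\rho+|\tau|)/2$. Also $|D|\le z(\rho+|\tau|/2)$ and $ze^{-z/2}\le1-e^{-z}$. Thus
$$Z\le\Phi(S_1)+F(x)+(\rho+|\tau|/2)F(x)\le M(3+|\tau|)\le52M\tau^2 .$$
In both cases $U\ge Z-52M\tau^2$. By (6),
$$\mathbb EU\ge\mathbb EZ-260M/k .\tag8$$

*The mean of $Z$.* Since $\mathbb EI_R=e^{-z/2}$,
$$\mathbb EZ=F(x)+\big\langle e^{-z}\,\mathbb E[D\mid I_R=1]\big\rangle-\tfrac12\big\langle e^{-z/4}\,\mathbb ED^2\big\rangle .$$
By (5) and (7),
$$\mathbb E[D\mid I_R=1]\ge\frac\rho4\sum_{u,u'\in R}x_ux_{u'}K_{uu'}\ge0 .$$
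Keeping only the normal sets, we see that the middle term is at least $\rho J(x)/(4e^2)$.

For the last term, use $D^2/2\le\rho^2D_1^2+\tau^2z^2/4$ and $z^2e^{-z/4}\le9\min\{1,z\}^2$. There are three contributions.

* On normal sets, Cauchy–Schwarz gives $D_1^2\le\frac12\sum_{u\in R}x_u\sigma_u^2$. By (2) and (4), these sets contribute at most
$$\frac{\rho^2}2\sum_{u,u'}x_ux_{u'}H_{uu}K_{uu'}^2\le\frac{\rho^2}2J(x).$$
* On the other sets, $|D_1|\le z$. By Lemma 4, they contribute at most $9\cdot45\rho^2(\Gamma+d(x))\le(\Gamma+d(x))/2$.
* Since $\langle\min\{1,z\}\rangle\le F(x)/(1-1/e)$, the term in $\tau$ contributes at most $19M/k$ by (6).

Finally, $\rho/(4e^2)-\rho^2/2\ge1/2000$. Combining these bounds with (8) proves the lemma. □

**THEOREM 1.** *Let $c_0=10^{-13}$ and suppose $M\le\hat M\le2M$. Given $x^0$ and $x^1$, one of the two sets $S_A,S_B$ has conditional expected value at least*
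$$(1-1/e)M+c_0(\Gamma+M/k+\Psi)-3\xi-6\eta M .$$

PROOF. Put $\mathcal E=\Gamma+M/k+\xi$.

If $\mathcal E>\beta\Psi/4$, then by Lemma 5 the expected value of $S_A$ exceeds $(1-1/e)M$ by at least
$$\mathcal E/120-3\xi\ge(\mathcal E+\beta\Psi/4)/240-3\xi .$$
This suffices because $\beta/960\ge c_0$.

Otherwise Lemma 7 applies, and $M/k\le\beta\Psi/4$. Lemma 8 with $x=x^1$ gives
$$\mathbb EU-(1-1/e)M\ge\frac{\Psi}{2000\cdot14080}-4\beta\Psi-75\beta\Psi\ge\frac{\beta\Psi}4\ge\frac{\mathcal E+\beta\Psi/4}2 .$$
By Lemma 3 and the rounding bound, $\mathbb E\Phi(S_B)\ge\mathbb EU-6\eta M$. □

### 4.4 Time Complexity of Pair-IM

We now restore the tildes. Put $\mu=M/W$, and let $R$ denote an uncapped set whose root $v$ is drawn with probability $w_v/W$. Define
$$\pi_b=W\Pr[\operatorname{vol}(R)>\lambda\bar m/b],\qquad\pi_0=0 .$$
Let $b^*$ be the largest $b\in\mathcal B$ with
$$c_0\pi_b\ge20\,bM/k .\tag9$$
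It exists because $b=0$ qualifies. Condition (9) will pay for the swap, and its failure for larger $b$ makes the searches cheap.

**LEMMA 9.** *The expected charge of a $b^*$-capped search is $O(\lambda\ln(2n)\,\mu\bar m/k)$.*

PROOF. A set of $k$ independent volume-weighted draws meets $R$ with probability at least $\frac12\min\{1,k\operatorname{vol}(R)/\bar m\}$. Such a set is feasible, so
$$\mathbb E\min\{\operatorname{vol}(R),\bar m/k\}\le2\mu\bar m/k .$$
We claim that the charge is at most
$$4\lambda\min\{\operatorname{vol}(R),\bar m/k\}+\sum_{b\in\mathcal B,\ b>b^*}\frac{2\lambda\bar m}b\,\mathbf 1[\operatorname{vol}(R)>\lambda\bar m/b].$$
If no indicator equals one, the first term suffices, because $\max\mathcal B>k/4$ for $k\ge2$ and $\operatorname{vol}(R)\le\bar m$ for $k=1$. Otherwise take the least $b$ whose indicator equals one. Then $b\ge2$, and the charge is at most $\lambda\bar m/(b/2)$. This proves the claim.

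Since (9) fails for $b>b^*$, each of the $O(\ln2n)$ summands has mean $O(\lambda\mu\bar m/k)$. □

It remains to specify step 4 of Algorithm 1. Let $\Upsilon$ be a sufficiently large multiple of $\ln(n/\eta)$. Draw uncapped sets until their total volume reaches $\Upsilon\bar m$, and let $N_0$ be the number drawn. Evaluate each candidate on $\lceil N_0/\eta^2\rceil$ fresh uncapped sets, using $W$ times the fraction that it meets.

**THEOREM 2.** *Let $c=c_0/16$. For every IC-L instance, every target size $t$ and every $0<\varepsilon<1$, Pair-IM returns a set $S$ of at most $k$ seeds such that, with probability at least $1-1/n$,*
$$\Phi(S)\ge\Big(1-\frac1e+c\Big(\frac kt+\frac1k\Big)-\varepsilon\Big)M .$$
*Its expected running time is $\tilde O((n+m)\varepsilon^{-3})$.*

PROOF. Write $r=1-1/e+c(k/t+1/k)$.

*One good trial.* Take $b=b^*$. Since $W/n\le\tilde M\le W$, some guess satisfies $\tilde M\le\hat M\le2\tilde M$. As $\tilde M\ge M$, the number $t$ is also a target size for the capped instance. If $b\ge1$, then $k\ge2$, and every set replaced by $V$ has $X\ge2$. So $\pi_b\le5\Gamma$ by Lemma 4, and this also holds for $b=0$.

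Ignore the limit $\mathcal T$ for the moment. By Theorem 1, Lemma 6 and $\mathbb E\xi\le12\eta\tilde M$, the set singled out by Theorem 1 has expected capped value at least
$$r\tilde M+c_0\pi_b/5-42\eta\tilde M .$$
By Lemma 2, the swap loses at most $(b/k+\eta)\tilde M$. Condition (9) gives $c_0\pi_b/5\ge4bM/k\ge b\tilde M/k$. Hence the better candidate of the trial has expected true value at least $(r-172\eta)M$.

The trial makes at most $3\theta=O(k\ln(2n)/(\eta^2\mu))$ sampling steps. Their charges are independent and at most $2\bar m$ each. By Lemma 9, the total has mean at most $\mathcal T/6$ if $a$ is large enough. So the trial is abandoned with probability at most $2^{-\mathcal T/(2\bar m)}\le\eta$.

Let $Y\in[0,M]$ be the value of the better candidate, with $Y=0$ for an abandoned trial. Then $\mathbb EY\ge(r-173\eta)M$. Because $Y\le M$, we have $\Pr[Y\ge\mathbb EY-\eta M]\ge\eta$. Thus, except with probability $1/(3n)$, some candidate has value at least $(r-174\eta)M$.

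*Choosing a candidate.* Each node lies in $R$ with probability at most $\mu$, so $\mathbb E\operatorname{vol}(R)\le\mu\bar m$. The first Chernoff bound gives $N_0\ge\Upsilon/(6\mu)$ except with probability $2^{-\Upsilon}$. In that case the second shows that each estimate is within $\eta M$ of the truth, except with probability $2e^{-\Upsilon/18}$.

There are $O(\eta^{-1}\log^3n)$ candidates. For large enough $\Upsilon$, all estimates are therefore accurate with probability at least $1-2/(3n)$. The returned set then has value at least $(r-176\eta)M\ge(r-\varepsilon)M$.

*Time.* There are $O(\eta^{-1}\log^3n)$ trials. Every search has charge at least one, so by Lemma 1 each trial takes time $\tilde O(n+\mathcal T)=\tilde O(\bar m\eta^{-2})$, whether or not its guesses are correct. Wald's identity gives $\mathbb EN_0\cdot\mathbb E\operatorname{vol}(R)\le(\Upsilon+1)\bar m$. So each evaluation takes expected time $\tilde O(\bar m\eta^{-2})$. Summing proves the bound. □

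Taking $\varepsilon=\frac c2(k/t+1/k)$ removes the error term.

**COROLLARY 1.** *Given a target size $t$, the ratio $1-1/e+\frac c2(k/t+1/k)$ is attained with probability at least $1-1/n$ in expected time $\tilde O((n+m)\min\{k,t/k\}^3)$.*

Running Pair-IM with accuracy $\max\{\varepsilon,c/k\}$ also recovers the ratio $1-1/e-\varepsilon$ of [17], in expected time $\tilde O((n+m)\min\{k,1/\varepsilon\}^3)$.

## 5. HARDNESS

We use Feige's theorem [6]. For every $\delta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which no $k$ sets cover more than a $1-1/e+\delta$ fraction.

**THEOREM 3.** *Fix an integer $j\ge6$. Unless NP = RP, no randomized polynomial-time algorithm attains the ratio $1-1/e+2/j$ with probability at least $2/3$ on all instances with exactly $t=jk$ users of positive weight. This holds even for $\alpha=2$, weights in $\{0,1\}$, and all login probabilities equal to $1$.*

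PROOF. Let $\delta=1/(10j)$, and take a set system with $q$ elements, each contained in some set. Create a node of weight $0$ for each set and each element, and $jk$ target nodes of weight $1$. Join each set to its elements with probability $1$. Join each element to each target with probability $3/(jq)$.

Run the supposed algorithm, and let $S$ be its output. Replace each element node in $S$ by a set that contains it, which does not decrease $\Phi$. Suppose $S$ contains $yk$ targets, and its sets cover a fraction $h$ of the elements. A union bound gives
$$\Phi(S)\le k(y+3h).$$
Add $yk$ further sets greedily, and accept if the resulting family covers more than a $1-1/e+\delta$ fraction. This family has at most $k$ sets, so a negative instance is never accepted.

Now suppose that $k$ sets cover everything. Then
$$M\ge jk(1-e^{-3/j})\ge3k\Big(1-\frac3{2j}\Big).$$
Each greedy step covers at least a $1/k$ fraction of the remaining elements, so the final uncovered fraction is at most $(1-h)e^{-y}$. If we reject, then
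$$1-h\ge(1/e-\delta)e^y\ge1/e-\delta+y/3 .$$
It follows that
$$\frac{\Phi(S)}M\le\frac{1-1/e+\delta}{1-3/(2j)}\le(1-1/e+\delta)(1+2/j)<1-1/e+2/j .$$
Thus a positive instance is accepted whenever the algorithm attains its ratio, which gives NP = RP. □

The same reduction shows that Theorem 2 needs more than submodularity. Take $j=3$, and let each target have exactly one live in-edge, chosen uniformly. This is a triggering model in the sense of [11]. For positive instances $M=3k$, while still $\Phi(S)\le k(y+3h)$. So no constant gain over $1-1/e$ is possible in that model unless NP = RP, even though $k/t=1/3$. The step of our proof that fails there is Harris's inequality in Lemma 6.

## 6. CONCLUSIONS

We have shown that a small target population makes targeted influence maximization easier to approximate, however large the surrounding network is. For each fixed integer $t/k\ge6$, and assuming NP ≠ RP, the best polynomial-time ratio under IC-L is $1-1/e+\Theta(k/t)$, with absolute constants in the $\Theta$. A gain of this order is attained in nearly linear time by pairing reverse searches and selecting the seeds in two rounds. The constant in our algorithm is far from the one in the hardness result. Determining the correct constant, and whether it depends on the deadline, remains open.
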